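\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\X{{\mathcal X}}
\def\D{{\mathcal D}}
\def\A{{\mathcal A}}
\def\W{{\mathcal W}}
\def\RR{{\mathcal R}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{On the Undecidability of AUC Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AUC is usually optimized through a pairwise surrogate loss $\phi(f(x)-f(x'))$, and a basic problem is to determine which losses $\phi$ are consistent. In binary classification the corresponding problem is solved by calibration, a condition that can be checked mechanically. Gao and Zhou showed that calibration is necessary but not sufficient for AUC, which raises the question of what should replace it.

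We prove that no checkable condition can. AUC consistency is undecidable for continuously differentiable piecewise polynomial losses, even when the number and degree of the pieces are bounded. On a natural class of bounded losses the problem is $\Pi^0_2$-complete, so neither the consistent nor the inconsistent losses can be enumerated. There is also a loss that is consistent on every countable instance space and is nevertheless inconsistent. For convex piecewise polynomial losses, where classification calibration just means $\phi'(0)<0$, we prove that AUC consistency is coNEXP-hard, and that the smallest counterexample can have arbitrarily many instances.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The area under the ROC curve (AUC) is the probability that a score function ranks a random positive instance above a random negative one. Learning algorithms replace the indicator of a misranked pair by a surrogate $\phi$ of the score difference. The surrogate is consistent if driving its risk to the minimum always drives AUC to the maximum.

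For binary classification there is a complete test. A loss is consistent exactly when it is calibrated, which is a condition on a single instance, and a convex loss is calibrated exactly when $\phi'(0)$ exists and is negative \citep{BJM06}. \citet{GZ15} formulated the analogous condition for AUC, on two instances. They found that hinge loss and absolute loss satisfy it but fail on three instances, because the score differences of different pairs cannot be chosen independently.

One may hope that a test on three instances, or on some larger number, settles consistency, or at least that some other condition on $\phi$ does. This paper shows that both hopes fail.

\subsection{Our Contribution}

We first prove that AUC consistency is undecidable. From any Turing machine we construct a continuously differentiable piecewise polynomial loss that is consistent if and only if the machine enumerates an infinite set. A matching upper bound shows that the problem is $\Pi^0_2$-complete for bounded losses with $\phi(t)+\phi(-t)\ge2\phi(0)$. For the same losses, classification calibration is decidable, and so is AUC consistency on any fixed number of instances. All the losses we construct are consistent on every countable instance space.

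These losses are neither convex nor monotone, so we then study convex losses. We prove that their consistency is coNEXP-hard to decide, which rules out a polynomial-time test unconditionally. For every $k$ we also give a convex loss that is consistent on $k$ instances but not in general. Whether the convex case is decidable at all remains open.

\subsection{Related Work}

The closest work is \citet{GZ15}. Besides the results above, it gives a sufficient condition: $\phi$ is convex, differentiable and non-increasing with $\phi'(0)<0$. \citet{UL17} gave a related condition and showed that hinge loss produces ties. \citet{GJZZ13} proved the consistency of least square loss. \citet{CLS19} proved consistency for non-increasing losses with $\phi'(0)<0$ and constant $\phi(t)+\phi(-t)$. Regret bounds for univariate losses and certain pairwise losses appear in \citet{Aga14} and \citet{MW16}. These results treat particular families, and ours limit how far they can be extended.

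\citet{DMJ13} used NP-hardness to argue against the existence of consistent convex surrogates for general preference graphs. There the optimal ranking is hard to compute. In our setting it is found by sorting, and consistent losses are plentiful. The difficulty lies in recognizing them. We know of no earlier hardness result for this recognition problem.

Our first result is similar in spirit to the undecidability of inequalities between graph densities \citep{HN11}, although the proofs are unrelated. We borrow three standard ideas: simulating computation by linear inequalities \citep{DLR79}, the quadratic formulation of the clique number \citep{MS65}, and the hardness of tiling an exponentially large square \citep{Fur84,Pap94}.

\subsection{Organization}

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:und} presents the undecidability results, and Section~\ref{sec:cvx} the results for convex losses. Section~\ref{sec:pf} contains the proofs, and Section~\ref{sec:con} concludes.

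\section{Preliminaries}\label{sec:pre}

Let $\D$ be a distribution on $\X\times\{+1,-1\}$ that gives positive probability to both labels. Let $P$ and $Q$ be the laws of positive and negative instances. Put $\mu=(P+Q)/2$ and define $\xi\colon\X\to[-1,1]$ by
\[
dP=(1+\xi)\,d\mu,\qquad dQ=(1-\xi)\,d\mu .
\]
Then $E_\mu\xi=0$, and $\xi$ is a strictly increasing function of $\Pr[y=+1\,|\,x]$. Every pair $(\mu,\xi)$ with $E_\mu\xi=0$ arises in this way. We write $E_{PQ}$ for expectation over $(x,x')\sim P\times Q$, and a prime on a variable marks its value at $x'$.

The $\phi$-risk of a score function $f$ is $R_\phi(f)=E_{PQ}\,\phi(f(x)-f(x'))$. The ranking risk $R(f)=1-\mathrm{AUC}(f)$ is the risk for the loss $I[t<0]+\frac12I[t=0]$. Their infima over measurable $f$ are $R^*_\phi$ and $R^*$. Since $(1+\xi)(1-\xi')-(1-\xi)(1+\xi')=2(\xi-\xi')$, we have
\begin{equation}\label{eq:regret}
R(f)-R^*=\iint2(\xi-\xi')_+\Big(I[f(x)<f(x')]+\tfrac12I[f(x)=f(x')]\Big)\,d\mu\,d\mu ,
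\end{equation}
and the weight $2(\xi-\xi')_+$ is at most the density $(1+\xi)(1-\xi')$ of $P\times Q$.

\begin{definition}
A loss $\phi$ is consistent on $\D$ if $R_\phi(f_n)\to R^*_\phi$ implies $R(f_n)\to R^*$. It is consistent with AUC if it is consistent on every $\D$ over every instance space. It is $k$-calibrated if it is consistent on every $\D$ with $|\X|\le k$.
\end{definition}

The calibration condition of \citet{GZ15} is a consequence of $2$-calibration, and their examples show that hinge loss and absolute loss are not $3$-calibrated.

A \emph{spline} is a continuous function on $\R$ with finitely many polynomial pieces, whose knots and coefficients are real algebraic numbers. For a spline, classification calibration and $k$-calibration are first-order statements about the real field. Both are therefore decidable \citep{Tar51}.

Let $\mathcal S$ be the class of bounded splines that satisfy
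\begin{equation}\label{eq:mid}
\phi(t)+\phi(-t)\ge2\phi(0)\quad\text{for all }t .
\end{equation}
Membership in $\mathcal S$ is decidable. Convex losses, symmetric losses and the ranking loss all satisfy Eqn.~\eqref{eq:mid}.

A \emph{plan} is a joint law of $\xi$ and a score $s$, that is, a randomized score function. Weighting it by $1+\xi$ and $1-\xi$ defines $P$, $Q$ and its risks as above.

\begin{lemma}\label{lem:plan}
Let $\phi$ be bounded and measurable and satisfy Eqn.~\eqref{eq:mid}. Then $R^*_\phi$ is the infimum of the $\phi$-risk over all plans with the given law of $\xi$. It is a $4\|\phi\|_\infty$-Lipschitz function of this law in the Wasserstein distance $W_1$.
\end{lemma}

\begin{proof}
Fix a plan and cut $[-1,1]$ into cells of length at most $\delta$. Rounding $\xi$ to a fixed point of its cell changes every risk by at most $4\delta\|\phi\|_\infty$. Independently for each cell, draw one score from the conditional law of $s$ and give it to the whole cell. Pairs in different cells keep their expected loss. Within a cell the loss changes from $E\phi(s-s')$, with $s,s'$ i.i.d., to $\phi(0)$, which is no larger by Eqn.~\eqref{eq:mid}. Letting $\delta\to0$ proves the first claim. For the second, transport a plan along an optimal coupling of the two laws of $\xi$.
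\end{proof}

\section{AUC Consistency is Undecidable}\label{sec:und}

Let $\W_n$ be the $n$-th recursively enumerable set in a standard numbering. Our main construction is the following, and it is proved in Sections~\ref{pf:lp}--\ref{pf:main}.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $n\ge2$, outputs a non-negative and continuously differentiable loss $\phi_n\in\mathcal S$ with the following properties.
\begin{enumerate}
\item[(i)] $\phi_n(t)=(1-t)^2$ for $|t|\le100$. The number and degree of the pieces are bounded independently of $n$, and all knots and coefficients lie in $\mathbb Q(\sqrt2,\sqrt3)$.
\item[(ii)] $\phi_n$ is consistent on every distribution with a countable instance space.
\item[(iii)] $\phi_n$ is consistent with AUC if and only if $\W_n$ is infinite.
\end{enumerate}
\end{theorem}

The loss $\phi_n$ has several distant wells, each a small perturbation of least square loss. For certain distributions it pays to split the instances into five groups and move the groups far apart. This can be done in several nearly equivalent ways, which we call copies. One copy puts the groups in the wrong order. The others come in pairs whose risks deviate from a common value by opposite amounts. Hence the wrong copy can be optimal only if no pair can profit from its deviation. This forces the distribution to solve a system of linear equations, and the system simulates a Turing machine.

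Taking $\W_n$ finite shows that no test on finite instance spaces characterizes consistency:

\begin{corollary}
Being $k$-calibrated for every $k$ is necessary but not sufficient for AUC consistency.
\end{corollary}

A set is $\Pi^0_2$ if it is defined by a formula $\forall u\,\exists v\,(\cdots)$ with integer quantifiers and a decidable condition in parentheses. The set $\{n\colon\W_n\text{ is infinite}\}$ is $\Pi^0_2$-complete \citep{Soa87}. In Section~\ref{pf:pi2} we show that consistency is no harder.

\begin{theorem}\label{thm:pi2}
The set of losses in $\mathcal S$ that are consistent with AUC is $\Pi^0_2$-complete. In particular, it is undecidable.
\end{theorem}

Neither a $\Pi^0_2$-complete set nor its complement is recursively enumerable. This limits sufficient and necessary conditions alike:

\begin{corollary}
Every effective list of decidable sufficient conditions for AUC consistency misses some consistent loss in $\mathcal S$. Every effective list of decidable necessary conditions is passed by some inconsistent loss in $\mathcal S$.
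\end{corollary}

\section{Hardness for Convex Losses}\label{sec:cvx}

In this section splines have rational knots and coefficients, written in binary.

\begin{theorem}\label{thm:cvx}
Deciding AUC consistency is coNEXP-hard for non-negative convex splines, even for those that have $\phi'(0)=-1$ and are differentiable except at one point.
\end{theorem}

All these losses are classification calibrated. By the nondeterministic time hierarchy theorem, the problem lies in neither NP nor coNP. Thus neither consistency nor inconsistency always has a certificate that can be checked in polynomial time.

The theorem follows at once from two lemmas, proved in Sections~\ref{pf:clique} and \ref{pf:cvx}. Let $\A\subset\Z\setminus\{0,\pm1\}$ be finite, nonempty and symmetric, given as a union of intervals with binary endpoints. A \emph{clique} is a set of integers whose nonzero differences all lie in $\A$. Let $\omega(\A)$ be the largest size of a clique.

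\begin{lemma}\label{lem:clique}
Given $\A$ and an integer $c\ge2$ in binary, it is NEXP-hard to decide whether $\omega(\A)\ge c$.
\end{lemma}

\begin{lemma}\label{lem:cvx}
From $\A$ and $c$ one can compute in polynomial time a loss of the kind in Theorem~\ref{thm:cvx} that is $(c-1)$-calibrated, and that is consistent with AUC if and only if $\omega(\A)<c$.
\end{lemma}

Taking $\A=\{\pm2,\pm3,\dots,\pm2k\}$ and $c=k+1$ gives:

\begin{corollary}
For every $k\ge2$ there is a convex spline, of size polynomial in $\log k$, that is $k$-calibrated but inconsistent with AUC.
\end{corollary}

\section{Proofs}\label{sec:pf}

\subsection{Linear Equations that Simulate a Machine}\label{pf:lp}

\begin{lemma}\label{lem:lp}
There are constants $r$ and $l_0$ with the following property. From $n$ one can compute functions $A_{lc}\colon\Z^2\to\mathbb Q$, with supports of bounded size, such that $\W_n$ is finite if and only if the convolution system
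\begin{equation}\label{eq:lp}
\sum_{c=1}^rA_{lc}*x_c=0\qquad(l=1,\dots,l_0)
\end{equation}
has a non-negative summable solution in which $x_1$ and $x_2$ vanish off the origin and $x_1(0,0)>0$.
\end{lemma}

\begin{proof}
Fix a Turing machine with tape cells $0,1,2,\dots$ that behaves as follows. Started in cell $0$ with a mark in cell $n$, it runs forever, enumerates $\W_n$, and returns to cell $0$ once for each new element and at no other time. Record the head and its state in the tape symbols. The symbol in cell $i$ at time $t+1$ is then a function $F(u^-,u,u^+)$ of the symbols in cells $i-1,i,i+1$ at time $t$. Cell $0$ has its own symbols, and for these $F$ ignores $u^-$.

Define the shifts $Xg(i,t)=g(i-1,t)$ and $Yg(i,t)=g(i,t-1)$. Take non-negative unknowns $x_1,x_2,w,e$, and one unknown $y_u$ for each symbol $u$. Let $y_H$ be the sum of $y_u$ over the symbols that place the head in cell $0$. Impose
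\begin{align}
&(1-X/2)(1-Y/2)w=x_1,\qquad\textstyle\sum_uy_u=w,\label{eq:l1}\\
&y_{\rm start}\ge x_1,\quad y_{\rm mark}\ge2^{-n}X^nx_1,\quad y_{\rm blank}\ge(1-Y/2)w-x_1-X^nx_1,\label{eq:l2}\\
&2Y^{-1}y_{F(u^-,u,u^+)}\ge y_u-2X(w-y_{u^-})-2X^{-1}(w-y_{u^+}),\label{eq:l3}\\
&2e+y_H\le Ye+x_2,\label{eq:l4}
\end{align}
where Eqn.~\eqref{eq:l3} ranges over all triples of symbols. Slack variables put this in the form \eqref{eq:lp}. We may scale so that $x_1(0,0)=1$.

The only summable solution $w$ of Eqn.~\eqref{eq:l1} is $2^{-i-t}$ for $i,t\ge0$ and zero elsewhere. We claim that Eqns.~\eqref{eq:l1}--\eqref{eq:l3} hold exactly when
\[
y_u(i,t)=w(i,t)\,I[\text{cell $i$ holds $u$ at time $t$}].
\]
Indeed, Eqn.~\eqref{eq:l2} forces this at $t=0$. Eqn.~\eqref{eq:l3} for the true triple gives $y_F(i,t+1)\ge w(i,t+1)$, which is the induction step. Conversely, for these $y_u$ the right side of Eqn.~\eqref{eq:l3} is at most zero unless the triple matches the tape, and then equality holds.

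For $t<0$, Eqn.~\eqref{eq:l4} gives $2e(0,t)\le e(0,t-1)$, so summability forces $e(0,t)=0$. Multiply Eqn.~\eqref{eq:l4} at $(0,t)$ by $2^t$ and sum over $0\le t\le T$. This shows that the head visits cell $0$ at most $x_2(0,0)$ times up to any time $T$. Conversely, suppose the number of visits is finite. Let $x_2(0,0)$ be that number, let $2^{t+1}e(0,t)$ count the visits after time $t\ge0$, and put $e=0$ elsewhere. Then Eqn.~\eqref{eq:l4} holds.
\end{proof}

\subsection{Tests on the Circle}\label{pf:tests}

Let $U=(U_c)_{c=0}^r$ and $V=(V_c)_{c=0}^r$ be families of finite positive measures on $\R/\Z$. A \emph{test} is a family of continuously differentiable piecewise polynomial functions $g_{cc'}=g_{c'c}$ on $\R/\Z$. We say that $(U,V)$ \emph{passes} it if
\begin{align}
&\sum_{c,c'}\iint g_{cc'}(x+y)\,dU_c(x)\,dV_{c'}(y)=0,\label{eq:value}\\
&\sum_{c'}\int g'_{cc'}(x+y)\,dV_{c'}(y)=0\quad\text{for all $c$ and all }x\in\operatorname{supp}U_c,\label{eq:force}
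\end{align}
and Eqn.~\eqref{eq:force} also holds with $U$ and $V$ exchanged.

Let $\mathsf B_j(y)=-\sum_{k\ne0}(2\pi\mathrm ik)^{-j}e^{2\pi\mathrm iky}$ be the periodic Bernoulli functions. Each is a rational polynomial on $(0,1)$, has mean zero, and is even or odd. Moreover $\mathsf B_j'=\mathsf B_{j-1}$, the function $\mathsf B_2$ is continuous, and $\mathsf B_2''=1$ away from $0$. Define the injective homomorphism $\alpha\colon\Z^2\to\R/\Z$ by $\alpha(i,t)=i\sqrt2+t\sqrt3$. We use the following $l_0+5$ tests, in which unspecified entries are zero:
\begin{enumerate}
\item[(T1)] $g_{cc'}=1-4I[c=c'=0]$;
\item[(T2)] $g_{00}=\mathsf B_j$, one test for each $j=3,4,5,6$;
\item[(T3)] $g_{0c}(y)=\sum_zA_{lc}(z)\mathsf B_3(y+\alpha(z))$ for $c\ge1$, one test for each $l$.
\end{enumerate}
Call a family $U$ \emph{admissible} if it is nonzero and $U_1,U_2$ are concentrated at $0$.

\begin{lemma}\label{lem:tests}
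(a) If admissible families $U,V$ pass all tests, then $V_0$ is a positive multiple of Lebesgue measure. If also $U_1+V_1\ne0$, then $\W_n$ is finite.

(b) If $\W_n$ is finite, there is an admissible $U$ such that $(U,U)$ passes all tests, $U_1\ne0$, and $U_0$ carries half of the total mass.
\end{lemma}

\begin{proof}
(a) By (T1), $U_0$ and $V_0$ are nonzero. Let $\tilde V$ be the reflection of $V_0$. By (T2), for $j=2,\dots,5$ the function $\mathsf B_j*\tilde V$ vanishes on $\operatorname{supp}U_0$, and $\mathsf B_j*U_0$ vanishes on $\operatorname{supp}\tilde V$.

Consider a gap of $\operatorname{supp}U_0$, that is, a component of its complement, lifted to an interval in $\R$. The four functions $\mathsf B_j*\tilde V$ vanish at both ends. Three applications of Rolle's theorem give $\mathsf B_2*\tilde V$ at least five zeros in the closed interval. This function is strictly convex on intervals that avoid $\operatorname{supp}\tilde V$. Hence the gap contains at least two points $y_1<y_2$ of $\operatorname{supp}\tilde V$.

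In the same way every gap of $\operatorname{supp}\tilde V$ meets $\operatorname{supp}U_0$, so $[y_1,y_2]\subset\operatorname{supp}\tilde V$. Then $\mathsf B_2*U_0$ is both zero and strictly convex on $[y_1,y_2]$, which is impossible. Therefore $U_0$ has full support and $\mathsf B_2*\tilde V\equiv0$. All nonconstant Fourier coefficients of $V_0$ thus vanish.

Now Eqn.~\eqref{eq:force} for (T3), with $c=0$, holds at every $x$. It shows that
\[
\sum_{c\ge1}\sum_zA_{lc}(z)\,\delta_{\alpha(z)}*V_c
\]
is a multiple of Lebesgue measure, and so has no atoms. Hence $x_c(z)=V_c(\{\alpha(z)\})$ solves Eqn.~\eqref{eq:lp}. The same is true of $U$, and Lemma~\ref{lem:lp} applies to at least one of the two solutions.

(b) Push a solution of Eqn.~\eqref{eq:lp} forward by $\alpha$ to obtain $U_1,\dots,U_r$. Let $U_0$ be the multiple of Lebesgue measure with the same total mass. Then (T1) is passed. In (T2) and (T3), each required sum of integrals vanishes by Eqn.~\eqref{eq:lp} or because the $\mathsf B_j$ have mean zero.
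\end{proof}

\subsection{A Layered Model}\label{pf:model}

We next study a model in which a score consists of a discrete \emph{site} $k$ and a real \emph{offset} $\tau$. Put $m=2(l_0+5)$ and $N=10^{2m+2}$. Sites lie in $\Z/N\Z$. There are \emph{copies} $j=0,\dots,m$ and \emph{levels} $i=-2,\dots,2$. Set
\[
(a_0,b_0)=(10,1),\qquad(a_j,b_j)=(10^{2j},10^{2j+1})\quad\text{for }j\ge1 .
\]
Level $i$ has site $\sigma_j(i)$ in copy $j$ and nominal offset $\theta_i$, as follows:
\[
\begin{array}{c|ccccc}
i&-2&-1&0&1&2\\\hline
\sigma_j(i)&-b_j&-a_j&0&a_j&b_j\\
\theta_i&-4/5&-3/4&0&3/4&4/5
\end{array}
\]
Note that $\sigma_j$ is increasing for every $j$ except $j=0$.

Let $S$ be the set of integers $d=\sigma_j(i)-\sigma_j(i')$ with $i\ne i'$, and put $\theta(d)=\theta_i-\theta_{i'}$. The numbers $a_j,b_j$ satisfy no nontrivial relation modulo $N$ with coefficients in $[-9,9]$. Hence $\theta(d)$ is well defined, and the elements of $S\cup\{0\}$ are distinct modulo $N$. The only pairs in $S\cup\{0\}$ that differ by $2a_j$ are those centered at $0$, $\pm a_j$ and $\pm b_j$. Therefore, modulo $N$,
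\begin{equation}\label{eq:rigid}
k-a_j,\ k+a_j\in S\cup\{0\}\quad\Longrightarrow\quad k=\sigma_j(i)\text{ for some }i .
\end{equation}

Let $C=10^6$ and $\beta_0=(20C)^{-2}$, and fix an integer $q>1/\beta_0$. Fix a bounded, non-decreasing, continuously differentiable rational spline $\Phi$ on $[0,\infty)$ with $\Phi(t)=t^q$ on $[0,4]$. For a large integer $M$, put $\eps=M^{-3}$ and $\Phi_M(t)=\Phi((|t|-1/M)_+)$. For $d\in S$, let the \emph{perturbation} $K_d$ be any continuously differentiable spline with $|K_d|,|K_d'|,|K_d''|\le1/4$. Call $-2a_0,\dots,-2a_m$ the \emph{bonus} differences, and define
\[
J_d(t)=\begin{cases}
0&d=0,\\
M\Phi_M(t-\theta(d))+1-C\,I[d\text{ is a bonus difference}]+K_d(t)&d\in S,\\
M&\text{otherwise}.
\end{cases}
\]
Finally let $c_d(t)=(1-t)^2+\eps J_d(t)$. The functions $J_d,J_d',J_d''$ are $O(M)$, so $c_d$ is convex for large $M$.

A \emph{layered plan} is a law $\pi$ of $(\xi,k,\tau)$ with $E\xi=0$. Its risk is $\RR(\pi)=E_{PQ}\,c_{k-k'}(t)$, where $t=\tau-\tau'$. It is \emph{optimal} if it minimizes $\RR$ for its law of $\xi$. Optimal plans exist, because $\RR$ is weakly lower semicontinuous and bounds $E\tau^2$ once $E\tau=0$.

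Put $v=E\xi^2$ and $\tau^*=\xi/(1+v)$, and let $t^*$ be the difference of $\tau^*$ over a pair. Then $E_P\tau^*=-E_Q\tau^*=v/(1+v)$. Direct substitution gives, for every integrable $g$,
\begin{equation}\label{eq:stat}
E_{PQ}(1-t^*)(g-g')=0 .
\end{equation}
Thus $\tau^*$ minimizes the least square risk. With $R_0=E_{PQ}(1-t^*)^2$ we obtain
\begin{equation}\label{eq:decomp}
\RR(\pi)=R_0+E_{PQ}(t-t^*)^2+\eps E_{PQ}J_{k-k'}(t).
\end{equation}

We also use the \emph{best response property}: at every support point of an optimal plan, $(k,\tau)$ minimizes
\begin{equation}\label{eq:best}
(1+\xi)E_Q\,c_{k-k'}(\tau-\tau')+(1-\xi)E_P\,c_{k'-k}(\tau'-\tau),
\end{equation}
where the expectations are over $(k',\tau')$. Otherwise we could move a small fraction of the nearby mass to a better position, and the risk would decrease to first order in that fraction.

\begin{lemma}\label{lem:structure}
Let $M$ be large enough, independently of the perturbations and of the law of $\xi$. After translating $k$ and $\tau$, every optimal layered plan has $|\tau|\le2$ and one of the following forms.
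\begin{enumerate}
\item[(A)] There is a single site, and $\tau=\tau^*$.
\item[(B)] All sites belong to one copy, and levels $-1,0,1$ have positive mass. On the support, $\xi<\xi'$ implies $i\le i'$, and within each level $\tau$ is a strictly increasing function of $\xi$. There is $\tau_0\in[-\frac14,\frac14]$ such that $\Pr[|\tau^*-\tau_0|<\frac1{100}]>0$, and every support point with $|\tau^*-\tau_0-\theta_i|\le\frac1{60}$ has level $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $P\times Q$, let $\gamma$ be the probability that $k\ne k'$, and let $\beta$ be the probability that $k-k'$ is a bonus difference. An optimal plan has $\RR\le R_0$. If $\gamma=0$, Eqn.~\eqref{eq:decomp} gives (A). Assume $\gamma>0$.

\emph{Step 1: $\beta\ge\beta_0$.} Since $J_d$ is $O(M)$-Lipschitz and $\eps M^2\to0$, we have
\[
(t-t^*)^2+\eps J_d(t)\ge\eps\big(J_d(t^*)-\tfrac14\big).
\]
Let $Z$ be the $P\times Q$-expectation of the function that equals $\Phi_M(t^*-\theta(d))$ if $d=k-k'\in S$, equals $0$ if $d=0$, and equals $1$ otherwise. Applying the last inequality to pairs with $k\ne k'$ in Eqn.~\eqref{eq:decomp} gives
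\begin{equation}\label{eq:Z}
MZ+\gamma\le2C\beta .
\end{equation}

Suppose $\beta<\beta_0$, so that $\gamma<1/100$. Since $\sum_kP(k)Q(k)=1-\gamma$, some site $k_0$ has $P(k\ne k_0)\le\gamma$, and then $Q(k\ne k_0)\le2\gamma$. Pairs with neither member at $k_0$ have mass at most $2\gamma^2\le8C^2\beta^2\le\beta/2$. So bonus pairs with one member at $k_0$ have mass at least $\beta/2$.

Every value of $\tau^*$ is within $1$ of both $E_P\tau^*$ and $E_Q\tau^*$. Conditioning on $k=k_0$ changes these means by at most $1/4$. Fix the member of such a bonus pair that is not at $k_0$, and average over the other. The mean of $t^*$ is at least $-5/4$, whereas $\theta(d)=-3/2$. As $\Phi_M$ is convex on $[-4,4]$, Jensen's inequality yields $Z\ge8^{-q}\beta/2$. For large $M$ this contradicts Eqn.~\eqref{eq:Z}.

\emph{Step 2: offsets.} Translate so that $E\tau=0$, and put $\kappa=1-E_P\tau$. Eqn.~\eqref{eq:decomp} gives $E_{PQ}(t-t^*)^2\le\eps C$, so $\kappa=1/(1+v)+o(1)$ as $M\to\infty$. Up to a function of $\xi$, the expression \eqref{eq:best} equals
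\[
2(\tau-\kappa\xi)^2+\eps H_k(\xi,\tau),
\]
where $H_k$ is given by \eqref{eq:best} with $J$ in place of $c$. For large $M$, its derivative in $\tau$ is strictly increasing in $\tau$ and strictly decreasing in $\xi$. So for each $k$ the minimizer $\tau_k(\xi)$ is unique and strictly increasing, and $\tau_k(\xi)=\kappa\xi+O(\eps M)$. In particular $\tau=\tau^*+o(1)$ uniformly on the support.

The site of a support point minimizes
\[
e_k(\xi)=(\eps M)^{-1}\min_\tau\big\{2(\tau-\kappa\xi)^2+\eps H_k(\xi,\tau)\big\}.
\]
Evaluating $H_k$ at $\tau_k(\xi)$ and using the envelope theorem, we have
\begin{equation}\label{eq:env}
e_k=H_k/M+O(\eps M),\qquad e_k'=(\partial_\xi H_k+\kappa\,\partial_\tau H_k)/M .
\end{equation}

\emph{Step 3: limits of optimal plans.} Suppose (B) fails for a sequence of optimal plans with $\gamma>0$ and $M\to\infty$. Pass to a weakly convergent subsequence. The limit has $\tau=\tau^*=\kappa\xi$ with $\kappa\in[\frac12,1]$, and $\beta\ge\beta_0$. By Eqn.~\eqref{eq:Z}, for $P\times Q$-almost every pair in the limit with $k\ne k'$,
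\begin{equation}\label{eq:limit}
k-k'\in S\quad\text{and}\quad t=\theta(k-k').
\end{equation}

After translating sites, $P(k=-a_j)Q(k=a_j)>0$ for some $j$. By Eqn.~\eqref{eq:limit}, these two masses sit on atoms with offsets $\tau_0-\frac34$ and $\tau_0+\frac34$, for some $\tau_0$. Since $|\tau|\le1$, we have $|\tau_0|\le\frac14$. The first atom therefore has $\xi<0$, so its $Q$-mass is at least its $P$-mass. The reverse holds for the second atom.

Both atoms thus have positive mass under both $P$ and $Q$, so every point of the limit plan is paired with each of them. Eqns.~\eqref{eq:rigid} and \eqref{eq:limit} now show that the limit is carried by the five positions $(\sigma_j(i),\tau_0+\theta_i)$. Then $\beta=P(k=-a_j)Q(k=a_j)$, so levels $\pm1$ have mass at least $\beta_0$ under both $P$ and $Q$. Level $0$ has positive mass as well. Otherwise $g=I[i>0]$ would make the left side of Eqn.~\eqref{eq:stat} negative.

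\emph{Step 4: the choice of site.} The functions $J_d/M$ converge uniformly together with their first derivatives. By Eqn.~\eqref{eq:env}, each $e_k$ converges in $C^1[-1,1]$ to a limit $\bar e_k$. Write $z=\kappa\xi-\tau_0$. For the site of level $i$ we get
\[
\bar e_i(\xi)=\omega_i(\xi)\,|z-\theta_i|^q,\qquad
\omega_i(\xi)=(1+\xi)Q(k\ne\sigma_j(i))+(1-\xi)P(k\ne\sigma_j(i)),
\]
with $2\beta_0\le\omega_i\le2$ and $|\omega_i'|\le1$. Every other site has $\bar e_k\ge2\beta_0$, by Eqn.~\eqref{eq:rigid}.

Let $\rho=\min_i|z-\theta_i|$. Since $|z|\le\frac54$, we have $\rho\le\frac12$ and $\min_i\bar e_i\le2\rho^q<2\beta_0$. So only the sites of the five levels can be minimal. A minimal level satisfies
\[
|z-\theta_i|\le\beta_0^{-1/q}\rho\le1.05\rho .
\]
The $\theta_i$ are at least $\frac1{20}$ apart, and this has two consequences. First, if $|z-\theta_i|\le\frac1{50}$, then $i$ is the only minimal level. Second, if $i<i'$ are both minimal, then $\theta_i<z<\theta_{i'}$. In the second case the formula
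\[
(\log\bar e_i)'=\frac{\omega_i'}{\omega_i}+\frac{q\kappa}{z-\theta_i}
\]
and $q>1/\beta_0$ give $\bar e_i'>0>\bar e_{i'}'$.

By compactness of $[-1,1]$ and $C^1$ convergence, for large $M$ the same is true of the $e_k$: only levels are minimal, the minimal level near each $\theta_i$ is unique, and $e_i'>e_{i'}'$ whenever $i<i'$ are both minimal. Just to the left of any tie only the lowest tied level is minimal, and just to the right only the highest. Hence the minimal level is non-decreasing in $\xi$. The positivity claims in (B) follow from Step 3 and weak convergence. So (B) holds for large $M$ along the subsequence, a contradiction.
\end{proof}

\subsection{From the Layered Model to a Loss}\label{pf:lift}

Fix $M$ so that Lemma~\ref{lem:structure} holds, all $c_d$ are convex, $\eps|J_d|\le1$, and $J_d(t)\ge0$ for $t\ge-1$. This choice does not depend on the perturbations or on $n$. Define
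\[
\phi(300d+t)=c_d(t)\qquad\text{for integers }d\in S\cup\{0\}\text{ and }|t|\le100 .
\]
Let $\phi=20000$ at distance $150$ or more from all these centers $300d$. On the remaining intervals use cubic Hermite interpolation, which is monotone there and stays above $9000$. Then $\phi$ is a non-negative, bounded, continuously differentiable spline. It satisfies Eqn.~\eqref{eq:mid}, because $c_d(t)+c_{-d}(-t)=2+2t^2+\eps J_d(t)+\eps J_{-d}(-t)\ge2$.

Call an optimal layered plan \emph{faulty} if it has form (B) in copy $0$ and level $2$ or $-2$ has positive mass.

\begin{lemma}\label{lem:lift}
For every $\D$ we have $R^*_\phi=\min\RR$, where the minimum is over layered plans with the law of $\xi$ given by $\D$. If none of the minimizers is faulty, then $\phi$ is consistent on $\D$.
\end{lemma}

\begin{proof}
An optimal layered plan gives a plan with the same risk: take $s=\tau$ in case (A) and $s=300\sigma_j(i)+\tau$ in case (B). Lemma~\ref{lem:plan} then gives $R^*_\phi\le\min\RR$.

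Conversely, let $R_\phi(f)\le2$. Write $\|s\|$ for the distance from $s$ to $300\Z$. Then $\phi(s)+2\ge\|s\|^2/3$, so $E_{PQ}\|f(x)-f(x')\|^2\le12$. After subtracting a suitable value $f(x')$ from $f$, we have $E_P\|f\|^2\le12$, and hence $E_Q\|f\|^2\le48$.

Call $x$ \emph{stray} if $\|f(x)\|>50$, and let $b=P(\text{stray})+Q(\text{stray})$. Give stray points $(k,\tau)=(0,0)$. For the other points write $f=300k+\tau$ with $|\tau|\le50$. Reducing $k$ modulo $N$ defines a layered plan $\pi_f$.

For a fixed stray member of a pair, the mean of $\phi+2$ is at least $(50-7)^2/3>600$, while the mean of $c+2$ under $\pi_f$ is below $100$. So the contribution of pairs with a stray member drops by at least $300b-100b$. A pair without stray members keeps its loss if the integer $k-k'$ lies in $S\cup\{0\}$, and we call such pairs \emph{regular}. For the remaining pairs the loss drops from $20000$ to at most $10202$. Therefore
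\begin{equation}\label{eq:lift}
\RR(\pi_f)+(P\times Q)(\text{irregular pairs})\le R_\phi(f),
\end{equation}
which proves $R^*_\phi=\min\RR$.

Now let $R_\phi(f_h)\to R^*_\phi$. By Eqn.~\eqref{eq:lift}, the mass of irregular pairs tends to zero. The plans $\pi_{f_h}$ are tight, and all their limit points are optimal. A regular pair with $f_h(x)\le f_h(x')$ lies in the closed set
\[
\{k-k'\text{ is congruent to a negative element of }S\}\cup\{k=k',\ \tau\le\tau'\}.
\]
By Lemma~\ref{lem:structure}, this set contains no pair of support points with $\xi>\xi'$ when the optimal plan is not faulty. Eqn.~\eqref{eq:regret} and the portmanteau theorem give $R(f_h)\to R^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\emph{The perturbations.} Put $\delta=4^{-r-3}/M$. For $0\le c\le r$, let $o_1=4/5$ and $o_c=3/4+4^{c+1}\delta$ if $c\ne1$. Define the \emph{windows} $I_c=\{o_c\}$ for $c=1,2$, and $I_c=[o_c,o_c+\delta]$ otherwise.

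In copy $0$, let $K_{a_0}\ge0$ vanish exactly on $\bigcup_{c\ne1}I_c$, and let $K_{b_0}\ge0$ vanish exactly on $I_1$.

The intervals $o_c+o_{c'}+[0,2\delta]$ are disjoint for distinct unordered pairs $\{c,c'\}$. So for each test $g$ of Section~\ref{pf:tests} there is a compactly supported, continuously differentiable spline $K$ with
\[
K(o_c+o_{c'}+\delta y)=\lambda\,g_{cc'}(y)\qquad(0\le y\le2).
\]
Here $\lambda>0$ is a rational number small enough to make $K$ a valid perturbation. Assign two of the copies $1,\dots,m$ to this test. For the differences $d=2a_j,\ a_j+b_j,\ 2b_j$, which are those of levels $i>0>i'$, put $K_d=K$ in the first copy and $K_d=-K$ in the second.

All other perturbations are zero. Let $\phi_n$ be the loss of Section~\ref{pf:lift}. The construction is effective and uses a bounded number of pieces of bounded degree over $\mathbb Q(\sqrt2,\sqrt3)$. This proves (i).

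\emph{An optimal plan in copy $0$ passes all tests.} Let $\pi$ be optimal and of form (B) in copy $0$. We can move it to any other copy, keeping all levels and offsets. Let $\RR^0$ be its risk without perturbations, which is the same in every copy. Its risk in copy $0$ is at least $\RR^0$, and its risks in the two copies of any test average to $\RR^0$. By optimality, all these risks equal $\RR^0$. In particular, every moved plan is optimal too.

By (B), there is a support point at level $0$ with $|\xi|<1$. Let $\bar\tau$ be its offset. By monotonicity, positive levels have $\xi>-1$ and negative levels have $\xi<1$. Since $K_{a_0}$ and $K_{b_0}$ contribute nothing, $\tau-\bar\tau$ lies in $\bigcup_{c\ne1}I_c$ at level $1$ and in $I_1$ at level $2$. The same holds for $\bar\tau-\tau$ at levels $-1$ and $-2$.

Let $U_c$ be the image of the $P$-mass at positive levels in window $c$ under the map $(\tau-\bar\tau-o_c)/\delta\bmod1$. Let $V_c$ be the image of the $Q$-mass at negative levels in window $c$ under $(\bar\tau-\tau-o_c)/\delta\bmod1$. Both families are admissible. Equality of the risks in the two copies of a test is Eqn.~\eqref{eq:value}. At every support point, the $\tau$-derivative of \eqref{eq:best} vanishes in both copies. Subtracting the two equations gives Eqn.~\eqref{eq:force} at positive levels, and its counterpart at negative levels. Thus $(U,V)$ passes all tests.

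If $\X$ is countable, then $V_0$ is purely atomic, because $\tau$ is a function of $\xi$ on each level. This contradicts Lemma~\ref{lem:tests}(a). So no optimal plan is faulty, and Lemma~\ref{lem:lift} gives (ii). For general $\X$, a faulty plan has $U_1+V_1\ne0$, which forces $\W_n$ to be finite. Hence $\phi_n$ is consistent with AUC when $\W_n$ is infinite.

\emph{A counterexample when $\W_n$ is finite.} Take $U$ from Lemma~\ref{lem:tests}(b). Place $U_c$ in its window by $\tau=o_c+\delta x$ with $x\in[0,1)$, and put $\xi=6\tau/5$, so that $\xi\in[0.9,0.96]$. On $\xi>0$, let $\mu$ be proportional to this measure divided by $1+\xi$. Reflect it to $\xi<0$, and put the remaining mass at $\xi=0$. Choose the proportionality constant so that $E\xi^2=1/5$. Each side then has mass between $0.1$ and $0.13$, and $\tau^*=\tau$. This defines a distribution $\D$ on $\X=[-1,1]$.

Assign level $2$ to window $1$ and level $1$ to the other windows. Assign the opposite levels to their reflections, and level $0$ to $\xi=0$. With these levels and the offsets $\tau^*$, every pair of distinct levels has $|t^*-\theta(d)|<1/M$. The perturbations contribute nothing, by Eqn.~\eqref{eq:value} and the choice of $K_{a_0},K_{b_0}$. So in every copy the risk is
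\[
R_1=R_0+\eps(\gamma-C\beta).
\]
Window $0$ carries at least a third of the $\mu$-mass of its side and has $1-\xi\ge0.09$. Hence $\beta\ge0.003^2>1/C$, and $R_1<R_0$.

An optimal layered plan for $\D$ therefore has form (B). The only value of $\tau^*$ in $(-\frac34,\frac34)$ is $0$, so $|\tau_0|<\frac1{100}$. By (B), its levels are the ones just assigned. For these levels the risk is convex in the offsets, and its first variation at $\tau^*$ is zero. Indeed, the square term contributes zero by Eqn.~\eqref{eq:stat}. The functions $\Phi_M$, $K_{a_0}$ and $K_{b_0}$ are at their minima. The test perturbations contribute zero by Eqn.~\eqref{eq:force} and its counterpart. Hence $\min\RR=R_1$.

By Lemma~\ref{lem:lift}, the score function $f=300\sigma_0(i)+\tau^*$ minimizes $R_{\phi_n}$. It ranks level $2$ below level $1$, although level $2$ has larger $\xi$ and both have positive mass. So $R(f)>R^*$, which completes (iii).\qed

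\subsection{Proof of Theorem~\ref{thm:pi2}}\label{pf:pi2}

Hardness follows from Theorem~\ref{thm:main}. For the upper bound, fix $\phi\in\mathcal S$. For rational $\epsilon>0$, let $\Gamma(\epsilon,k)$ be the following statement: whenever $\mu$ is uniform on $k$ instances, for all $\xi$ and $f$,
\[
R_\phi(f)-R_\phi^*\le k^{-1/4}\quad\Longrightarrow\quad R(f)-R^*\le\epsilon .
\]
This statement is decidable by Tarski's theorem. We show that $\phi$ is consistent if and only if, for every $\epsilon$, $\Gamma(\epsilon,k)$ holds for infinitely many $k$. This is a $\Pi^0_2$ condition.

Suppose $\Gamma(\epsilon,k)$ fails for all large $k$. Along a subsequence, the laws of $\xi$ in the counterexamples converge in $W_1$ to a law $\nu$. Transport their plans to $\nu$. By Lemma~\ref{lem:plan}, applied to $\phi$ and to the ranking loss, both regrets change by $o(1)$. Every plan with marginal $\nu$ is realized by a score function on $[-1,1]\times[0,1]$, with $\mu$ the product of $\nu$ and Lebesgue measure. So $\phi$ is inconsistent on this distribution.

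Conversely, suppose $\phi$ is inconsistent. Then there are $\D$, $\epsilon$ and functions $f_k$ with $\phi$-regret at most $1/k$ and ranking regret above $2\epsilon$. Sample $k$ instances from $\mu$, treat them as distinct, and keep their scores under $f_k$. Replace each $\xi_i$ by $(\xi_i-\bar\xi)/(1+|\bar\xi|)$, where $\bar\xi$ is the sample mean. The expected changes in the two risks, and the expected $W_1$ distance between the laws of $\xi$, are $O(k^{-1/2})$. By Lemma~\ref{lem:plan}, some sample violates $\Gamma(\epsilon,k)$ for every large $k$.\qed

\subsection{Proof of Lemma~\ref{lem:clique}}\label{pf:clique}

The following problem is NEXP-complete \citep{Fur84,Pap94}. We are given tile types, horizontal and vertical compatibility relations, a corner tile, and $\ell\ge2$ in binary. We must decide whether the $\ell\times\ell$ square has a compatible tiling with the given tile in its first corner.

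Put $c=\ell^2$ and read the square row by row as a word of length $c$. A letter consists of a tile, a flag bit and one of three colors. There is one more letter $*$, which is unflagged and carries the corner tile. For $0<d<c$, we forbid letter $v$ to occur $d$ places after letter $u$ in the following cases. If $u=v$, we forbid $d\in\{1,\ell,c-1\}$. If $u\ne v$, we forbid:
\begin{itemize}
\item $d=1$, when $u$ is unflagged and the tiles are horizontally incompatible;
\item $d=\ell$, when the flags differ or the tiles are vertically incompatible;
\item $d=c-1$, when $u\ne*$;
\item $d<\ell-1$, when $u=*$ and $v$ is flagged.
\end{itemize}
A valid word of length $c$ starts with $*$ and has flags only in the last column, so it gives a tiling. Conversely, a tiling gives a valid word: start with $*$, flag the last column, and color greedily so that positions at distance $1$ or $\ell$ differ.

Number the letters $1,2,\dots$ and put $o_u=10^uc$. Let $\A$ consist of the numbers $\pm(o_v-o_u+d)$ for all triples $(u,v,d)$ that are not forbidden. This is a union of polynomially many intervals, and it avoids $0$ and $\pm1$. A valid word $(u_x)$ gives the clique $\{o_{u_x}+x\}$ of size $c$.

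Conversely, take a clique of size $c$. Each difference in it is within $c$ of a unique number $o_v-o_u$. Associate with it the vector $\mathbf e_v-\mathbf e_u$, where the $\mathbf e_u$ are unit vectors. These vectors sum to zero around every triangle. Measured from one fixed member of the clique, any two nonzero vectors must therefore share their head or their tail. It follows that all share their head, or all share their tail.

After a translation and possibly a reflection, the clique thus consists of numbers $o_u+x$ whose positions $x$ are distinct and differ by less than $c$. These $c$ positions are consecutive, and their letters form a valid word.\qed

\subsection{Proof of Lemma~\ref{lem:cvx}}\label{pf:cvx}

Symbols introduced in this proof are local to it, and all implied constants are absolute.

\emph{A quadratic functional.} Let $h=1/(2\max\A+2)$. Let $G$ be the piecewise linear interpolation of $G(hd)=-I[d\in\A]$ for $d\in\Z$. It vanishes unless $h<|t|<1/2$.

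The theorem of \citet{MS65} states that two i.i.d.\ vertices of a graph with clique number $\omega$ are adjacent with probability at most $1-1/\omega$. For $y$ uniform on $[0,1]$, the value $G(s-s')$ is the mean of $G(h\lfloor s/h+y\rfloor-h\lfloor s'/h+y\rfloor)$. Hence a law $\nu$ on $[-1,1]$ satisfies
\[
\iint G(s-s')\,d\nu\,d\nu\ge\frac1{c-1}-1
\]
if $\omega(\A)<c$, and also if $\nu$ has fewer than $c$ support points. The uniform law on $h$ times a clique of size $c$ gives the value $1/c-1$.

Put $\gamma=\frac12\big(\frac1{c-1}-\frac1c\big)$. Choose an odd rational spline $\iota$ with $|t\iota(t)-1|\le\gamma/2$ and $|\iota'|=O(h^{-2})$ on $h\le|t|\le1$. To do so, on each interval $[2^ih,2^{i+1}h]$ take the Taylor polynomial of $1/t$ of degree $O(\log c)$ at the midpoint, and correct it linearly to be exact at the endpoints. Define
\[
\chi(t)=t+\delta G(t)\iota(t),\qquad B(s)=s^2+\tfrac\delta2\big(\tfrac1c+\gamma-1\big),
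\]
where $\delta$ is a small rational constant times $h^2$, so that $\frac12\le\chi'\le2$. Let
\[
\mathcal E(\nu)=\iint(s-s')\chi(s-s')\,d\nu\,d\nu-2\int B\,d\nu .
\]
If $\omega(\A)<c$, or if $\nu$ has fewer than $c$ support points, then
\begin{equation}\label{eq:Epos}
\mathcal E(\nu)\ge\delta\gamma/2-2\Big(\int s\,d\nu\Big)^2 .
\end{equation}
The uniform law on a scaled and centered clique of size $c$ has $\mathcal E(\nu)\le-\delta\gamma/2$.

\emph{The loss.} Let $\eps$ be a sufficiently small rational constant times $\delta\gamma$. Put $\lambda=(1-2\eps)/(1+\eps B(1))$ and
\[
w(t)=\begin{cases}
1-\eps\chi(t)&t\le2,\\
\lambda\big(3-t+\eps B(3-t)\big)&2\le t\le4,\\
w(2)+w(4)-w(6-t)&t\ge4 .
\end{cases}
\]
Then $w$ is continuous and $w'\le-\eps/2$. Define
\[
\psi(t)=4-\int_0^tw,\qquad\phi(t)=\psi(t)+(t-6)_+ .
\]
The loss $\phi$ has the required form and is computable in polynomial time. Let $g(s)$ denote $s$ clipped to $[-1,1]$. By construction,
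\begin{equation}\label{eq:A}
w(3-s)/\lambda=g(s)+\rho(s)+\eps B(g(s)),
\end{equation}
where $\rho$ is odd, non-decreasing, zero on $[-1,1]$, and $O(\eps)$ on $[-3,3]$.

\emph{Consistency when $\omega(\A)<c$ or $|\X|<c$.} By weak compactness in $L^2(\mu)$, some $f^*$ minimizes $R_\psi$ among functions with values in $[-3,3]$. Let $s_-$ and $s_+$ be its essential infimum and supremum. If $s_+-s_-<6$, translate $f^*$ so that $[s_-,s_+]\subset(-3,3)$. Put
\[
a(s)=E_Qw(s-f^*),\quad b(s)=E_Pw(f^*-s),\quad\Delta=(1+\xi)a(f^*)-(1-\xi)b(f^*).
\]
Optimality gives, almost everywhere, $\Delta\ge0$ where $f^*>-3$ and $\Delta\le0$ where $f^*<3$.

Since $b(s_+)\ge w(0)=1$, the inequality $\Delta\ge0$ near $s_+$ forces $a(s_+)\ge0$. Similarly $a(s_-)\ge1$ and $b(s_-)\ge0$. Now $a$ is strictly decreasing and $b$ is strictly increasing. So on $[s_-,s_+]$ we have $a+b>0$, and $\zeta=(b-a)/(a+b)$ is strictly increasing. As $\Delta=(a+b)(\xi-\zeta)$ at $f^*$, a strictly larger score has strictly larger $\xi$. Consequently $f^*$ is stochastically larger under $P$ than under $Q$.

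Suppose $s_\pm=\pm3$, and write $g$ for $g(f^*)$. Add the inequalities $a(3)\ge0$ and $b(-3)\ge0$. Eqn.~\eqref{eq:A} and stochastic dominance give
\begin{equation}\label{eq:upper}
0\le E_Pg-E_Qg\le\eps\big(E_PB(g)+E_QB(g)\big).
\end{equation}
Let $\nu$ be the law of $g$ under $Q$. By dominance, its $W_1$ distance to the law of $g$ under $P$ is $E_Pg-E_Qg=O(\eps)$. Used separately, the two inequalities show that $\nu$ has mean $O(\eps)$.

On the other hand, with $t^*=f^*(x)-f^*(x')$, we have $E_{PQ}\,w(t^*)(g-g')=\int\Delta g\,d\mu\ge0$. The difference $g-g'$ lies between $0$ and $t^*$, and $w$ is decreasing. Hence
\[
E_Pg-E_Qg\ge E_{PQ}(1-w(t^*))(g-g')\ge\eps E_{PQ}(g-g')\chi(g-g').
\]
Together with Eqn.~\eqref{eq:upper}, this gives $\mathcal E(\nu)\le O(\eps)$, contrary to Eqn.~\eqref{eq:Epos}.

Thus $s_+-s_-<6$. Then $\Delta=0$, so $\xi=\zeta(f^*)$, and $R_\phi(f^*)=R_\psi(f^*)$. Strong convexity of $\psi$ gives, for every $f$,
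\[
R_\phi(f)-R_\phi(f^*)\ge\tfrac\eps4\,E_{PQ}\big(f(x)-f(x')-t^*\big)^2 .
\]
Along any minimizing sequence, the score differences therefore converge to $t^*$ in probability. Since $t^*>0$ whenever $\xi>\xi'$, Eqn.~\eqref{eq:regret} gives consistency.

\emph{Inconsistency when $\omega(\A)\ge c$.} Let $s_1,\dots,s_c\in[-\frac12,\frac12]$ be a scaled and centered clique, with uniform law $\nu$. The matrix $T_{ij}=w(s_i-s_j)$ has entries $1+O(\eps)$. Let $Q$ and $P$ be its right and left Perron vectors, normalized as probabilities. Their entries are $(1+O(\eps))/c$, and
\begin{equation}\label{eq:kkt}
P_i\,(TQ)_i=Q_i\,(T^\top P)_i\quad\text{for all }i .
\end{equation}
Multiplying by $s_i$ and summing gives $E_Ps-E_Qs=\eps E_{PQ}(s-s')\chi(s-s')$.

Define $a$ and $b$ as before, from the scores $s_i$. For $|y|\le\frac12$,
\[
a(3+y)=\lambda E_Q[s-y+\eps B(s-y)],\qquad b(-3+y)=\lambda E_P[y-s+\eps B(s-y)] .
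\]
These two numbers are equal for some $y=O(\eps)$. Their sum is then $-\lambda\eps\mathcal E(\nu)+O(\eps^2)>0$, so both are positive.

Add two instances $u,u'$ with score $3+y$ and one instance $z$ with score $-3+y$. Extend $T$ by the same formula, except that $T_{u'z}=w(6)-1$. Each $-T_{ij}$ is a subgradient of $\phi$ at $s_i-s_j$. Let $\Theta$ be the diagonal matrix with entry $1$ on the old instances and $\vartheta$ on the new ones.

The matrices $T\Theta$ and $T^\top\Theta$ have the same spectrum. At $\vartheta=0$, the old Perron root is a simple eigenvalue of both. Its eigenvectors are strictly positive, since $a$ and $b$ are positive at the three new scores. For small $\vartheta>0$, the two matrices therefore still have strictly positive eigenvectors $\mathbf a$ and $\mathbf b$ with a common positive eigenvalue.

The probabilities $Q\propto\Theta\mathbf a$ and $P\propto\Theta\mathbf b$ satisfy Eqn.~\eqref{eq:kkt}. By convexity, the given scores minimize $R_\phi$ for this distribution. Columns $u$ and $u'$ of $T$ are equal, while rows $u$ and $u'$ differ in exactly one entry. Hence $P_u=P_{u'}$ and $Q_u\ne Q_{u'}$. The minimizer thus ties two instances with different $\xi$, and $\phi$ is inconsistent by Eqn.~\eqref{eq:regret}.\qed

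\section{Conclusion and Open Problems}\label{sec:con}

The gap between calibration and AUC consistency cannot be closed by any effective condition on the loss. Consistency is $\Pi^0_2$-complete on $\mathcal S$, and it is not determined by the behavior of the loss on countable instance spaces. For convex splines it is coNEXP-hard, and no fixed number of instances suffices to test it. A checkable characterization must therefore restrict the shape of the loss, and an efficient one must assume more than convexity.

Two questions remain. The first is whether consistency is decidable for convex splines, since our undecidability proof uses several separate wells. The second is whether undecidability persists for rational knots, since we used $\sqrt2$ and $\sqrt3$ to embed an unbounded computation in a bounded range of scores.

\end{document}
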